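# Causal Mediation Analysis as if the Factors Were Observed: The Sharp Exponent for the Number of Surrogates under Smooth Nonlinear Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis with latent covariates and mediators usually substitutes estimated factors for the true ones, and the substitution is justified one estimator at a time. We determine how many surrogates are needed to justify it for all analyses at once. The measurement model is unknown and may be nonlinear, heteroscedastic or discrete. We assume three conditionally independent groups of surrogates, whose known weighted averages have smooth one-to-one conditional means and smooth conditional error moments. We also assume that the factors and the outcome, of known total dimension $d$, have a joint log-density with $s>2$ derivatives on a set carrying almost all the mass. Let $n$ be the sample size, $N$ the number of surrogates in the smaller of the two panels, and

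$$\gamma=\max\Big\{\frac1s,\ \frac{d+6-2s}{2(d+s)}\Big\}<\frac12 .$$

If $N\ge n^{\gamma+\epsilon}$, we jitter the scores and delete a vanishing fraction of the units. What remains is indistinguishable, in total variation, from an independent sample in which the factors are observed without error, up to a reparametrization that preserves the natural direct and indirect effects. If $N\le n^{\gamma-\epsilon}$, no procedure can produce such a sample of size proportional to $n$, even under linear measurement with known loadings and Gaussian errors.

***Keywords:*** Mediation Analysis; Nonlinear Factor Models; Le Cam Deficiency; Measurement Error; Rejection Sampling

## 1 Introduction

Causal mediation analysis splits a treatment effect into a part that passes through a mediator and a part that does not. When the covariates and mediators are observed, the natural effects are identified under sequential ignorability (Imai et al., 2010) and can be estimated efficiently (Tchetgen Tchetgen and Shpitser, 2012). In epigenetic and psychometric studies these variables are latent, and the analyst sees many noisy surrogates of them. Yadav et al. (2026) ask when such data allow inference with the precision available had the factors been observed. For linear structural and measurement equations, they show that a two-stage regression has this property when $N\gg n$. They suggest that $N\gg\sqrt n$ may suffice, and they leave nonlinear models and sensitivity analysis open.

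The condition $N\gg\sqrt n$ is familiar from factor-augmented regression (Bai and Ng, 2006). It also underlies the nonlinear mediation theory of Bo et al. (2026), which requires a factor error of order $o(n^{-1/4})$. Feng (2026) and Deaner et al. (2026) obtain root-$n$ inference for treatment effects in nonlinear factor models through doubly robust scores, and they do not need the known weights that we assume. Higher-order corrections can tolerate larger measurement error in a given moment condition (Evdokimov and Zeleneev, 2023). Each of these results concerns a particular estimator or class of estimators. An applied study also reports tests, quantile effects, model checks and sensitivity bounds, and each would need its own theory.

We ask instead whether the data can be turned into a sample that behaves like an error-free one for every purpose. This is a question about deficiency in the sense of Le Cam (1964); see Ray and Schmidt-Hieber (2018) for sharp results of this type in density estimation. Since the aim is first-order precision, we allow $o(n)$ units to be lost. The closest work we know concerns additive noise. Durot and Mukherjee (2024) study deconvolution rates as the noise vanishes. Liang (2025) gives maps that match the signal density to fourth or sixth order, given the noise level and the population score function. Neither addresses the joint law of a corrected sample. Under the assumptions of Section 2, we make three contributions.

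**Identification.** We express the density of the factors through the density of a noisy score and the conditional moments of its error, with a remainder of order $s$ in the noise level. Three groups of surrogates determine these moments to the accuracy required, although the measurement functions are unknown.

**Conversion.** We give a thinning algorithm that returns $n-o(n)$ records within vanishing total variation distance of an error-free sample when $N\ge n^{\gamma+\epsilon}$. Any procedure valid for the error-free sample can then be used unchanged. If the log-density is infinitely smooth, any positive power of $n$ is enough.

**Optimality.** We show that $\gamma$ cannot be lowered. It equals $1/s$ when $s\ge d/2$. When $s<d/2$, a second obstruction appears: too few units have close neighbors to undo the blurring.

Several ingredients have precedents. The expansion is a higher-order form of that of Chesher (1991). The use of three measurements, one of which fixes the scale, follows Hu and Schennach (2008). Injective averages appear in Bonhomme et al. (2022) and, as diversified projections, in Fan and Liao (2022). Accepting a draw by means of an unbiased estimate of the acceptance probability is a Bernoulli factory device (Keane and O'Brien, 1994; Łatuszyński et al., 2011). Lou et al. (2025) use rejection sampling to convert between statistical models. Our truncation of multiscale products resembles that of Robins et al. (2008).

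Section 2 gives the model, Section 3 the identification result, Section 4 the algorithm and Section 5 the main theorems. Section 6 concludes, and the proofs are in the appendices.

## 2 Model Setting

Each unit has a treatment $A\in\{0,1\}$, an outcome $Y\in\mathbb R$, latent covariates $f_X\in\mathbb R^{\bar p}$ and latent mediators $f_M\in\mathbb R^{\bar q}$. Put $U=(f_X,f_M,Y)$ and $d=\bar p+\bar q+1$. The factor dimensions are fixed and known. We observe $n$ independent copies of $(X,M,A,Y)$, where $X\in\mathbb R^p$ and $M\in\mathbb R^q$ are the surrogates, and we set $N=p\wedge q$. Under consistency, positivity and sequential ignorability, the cross-world mean is

$$\theta_0=\mathbb E\big[\mathbb E\{\mathbb E(Y\mid A=1,f_X,f_M)\mid A=0,f_X\}\big].\tag{1}$$

The surrogates are divided into three known groups $(X^{(j)},M^{(j)})$, $j=0,1,2$. Each group has known weight matrices with $W_{X,j}^\top W_{X,j}=pI_{\bar p}$ and $W_{M,j}^\top W_{M,j}=qI_{\bar q}$. Its *score* is

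$$S_j=\big(p^{-1}W_{X,j}^\top X^{(j)},\ q^{-1}W_{M,j}^\top M^{(j)},\ Y\big)\in\mathbb R^d .$$

Fix $s>2$ and let $\ell=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Fix bounds $\Lambda_0,\Lambda_1,\ldots\ge1$, which may depend on $n$ subject to $\Lambda_k=n^{o(1)}$ for each $k$.

**Assumption 2.1 (Latent density).** There is a compact convex set $\mathcal K\subset\{|u|\le\Lambda_0\}$ with $\mathbb P(U\notin\mathcal K)\le n^{-2}$. On its closed unit neighborhood $\mathcal K^+$, the pair $(U,A)$ has a positive density $g_U$ with $\|\log g_U(\cdot,a)\|_{C^s}\le\Lambda_0$ for $a=0,1$.

**Assumption 2.2 (Measurement).**

1. The scores $S_0,S_1,S_2$ are independent given $(U,A)$.
2. $\mathbb E[S_j\mid U,A]=G_j(U)=(G_{X,j}(f_X),G_{M,j}(f_M),Y)$, where $G_j$ is one-to-one. On $\mathcal K^+$, $|G_j(u)-G_j(u')|\ge|u-u'|/\Lambda_0$ and $\|G_j\|_{C^k}\le\Lambda_k$ for all $k\ge1$.
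3. The errors $e_j=S_j-G_j(U)$ satisfy, for all $k\ge1$ and all multi-indices with $|\alpha|\le k$,
$$\big\|\mathbb E[e_j^\alpha\mid U=\cdot\,,A=a]\big\|_{C^k(\mathcal K^+)}\le\Lambda_kN^{-|\alpha|/2}.$$

Let $\mathcal M_n$ be the set of laws satisfying both assumptions. The maps $G_j$, the error laws and $\mathcal K$ are unknown. The error variance may depend on the factors, the treatment and the outcome.

Assumption 2.1 holds for every $s$ in a Gaussian linear mediation model with logistic treatment assignment, with $\mathcal K$ a ball of radius $O(\sqrt{\log n})$. Assumption 2.2(3) holds if the surrogates are conditionally independent and their conditional moments have derivatives of size $n^{o(1)}$ on $\mathcal K^+$. Indeed, in the expansion of $\mathbb E[e_j^\alpha\mid U,A]$, only terms in which no surrogate appears exactly once survive.

For example, take scalar Gaussian factors measured by binary logistic items or Poisson log-linear counts, with bounded intercepts and slopes in a fixed positive interval. With sum scores over three groups of comparable size, all the bounds are $\exp\{O(\sqrt{\log n})\}=n^{o(1)}$.

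The factors have no intrinsic scale, so we express them as the *true score* $T=G_0(U)$. Formula (1) depends on the factors only through $\sigma(f_X)$ and $\sigma(f_X,f_M)$. It therefore has the same value when computed from $T$, as Yadav et al. (2026, Lemma A.1) note for linear maps. The same is true of the natural direct and indirect effects. Let $P^{\rm or}$ be the law of $(T,A)$, and define

$$\delta_n(k)=\inf_\Phi\ \sup_{P\in\mathcal M_n}\ {\rm TV}\big(\Phi P^{\otimes n},\,(P^{\rm or})^{\otimes k}\big).$$

The infimum is over all randomized maps $\Phi$ from the observed data to $k$ records.

**Notations.** We write $x\lesssim y$ if $|x|\le n^{o(1)}y$ uniformly over $\mathcal M_n$. For random $x$, it means that $\mathbb P(|x|>n^{\delta}y)=O(n^{-D})$ for all $\delta,D>0$. The letters $c,C$ denote positive constants. In an expression $n^{C\eta}$, the constant $C$ depends only on $s$ and $d$.

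## 3 Identification

Suppose $N\ge n^{\gamma+\epsilon}$ for a fixed $\epsilon>0$. For a small $\eta=\eta(s,d,\epsilon)>0$, put

$$\sigma^2=n^{-\gamma-\epsilon/2},\qquad r=n^{-\eta},\qquad m=\lceil n^{1-\eta}\rceil,\qquad\lambda=n^{-2\eta}.$$

We take $\eta$ small enough that $\sigma\le r^{2\ell+2}$. We then fix an integer $K\ge\ell$ with $r^{K+1-2\ell}\le\sigma^s$. The *jittered score* is

$$Z=S_0+\sigma\xi,$$

where $\xi$ is independent noise with a smooth symmetric density $\kappa$ supported in the unit ball. The jitter gives $Z$ a density even when the surrogates are discrete.

Conditioning every unit on $U\in\mathcal K^+$ changes the observed and oracle samples by at most $1/n$ in total variation. It does not change the conditional laws of the scores. We assume this conditioning in Sections 3 and 4 and in Appendix A.

Let $g$ and $b$ be the densities of $(T,A)$ and $(Z,A)$. We work in each treatment arm separately and suppress $a$. A *box* is a cube of the grid of side $r$, paired with a treatment value. It is *regular* if it lies within distance $r$ of $\{t\in G_0(\mathcal K):g(t)\ge n^{-2}\}$. We write $g_B$ for the value of $g$ at the center of a box $B$.

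Let $\mu_\nu(t)=\mathbb E[(Z-T)^\nu\mid T=t]$. For $|\alpha|,|\beta|\le\ell$, define

$$\mathsf E_{\beta\alpha}=\sum_{2\le|\nu|\le\ell-|\beta|}\frac{(-1)^{|\nu|}}{\nu!}\binom{\beta+\nu}{\alpha}\partial^{\beta+\nu-\alpha}\mu_\nu,\qquad c_\beta=\big[(I+\mathsf E)^{-1}-I\big]_{0\beta},\tag{2}$$

where terms without $\alpha\le\beta+\nu$ are zero.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $N\ge n^{\gamma+\epsilon}$.*

*(i) There are $\lesssim r^{-d}$ regular boxes. Each of $T$ and $Z$ falls outside them with probability $\lesssim n^{-2}$. A regular box has $n^{-2}/2\le g_B\lesssim1$. On any ball of radius $\lesssim r$ about its center, $g=(1+o(1))g_B$ and $\|g\|_{C^s}\lesssim g_B$.*

*(ii) For each $D$ there is a function $\tilde b$ such that, on every regular box,*

$$|b-\tilde b|\lesssim n^{-D},\qquad\|\tilde b\|_{C^s}\lesssim g_B,\qquad|c_\beta|\lesssim\sigma^{2\vee|\beta|},$$

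$$\Big|g-\tilde b-\sum_{|\beta|\le\ell}c_\beta\,\partial^\beta\tilde b\Big|\lesssim\sigma^sg_B .\tag{3}$$

In particular, $|g/b-1|\lesssim\sigma^2$ on regular boxes. Accepting a record with probability proportional to $1+\sum_\beta c_\beta\partial^\beta\tilde b/\tilde b$ would reduce the relative error from $\sigma^2$ to $\sigma^s$.

Plugging in a density estimate would lose much of this gain, because all records would share its error. We instead give each inspected record its own nearly unbiased estimate of the correction, built from neighbors that are used only once.

## 4 Thinning Algorithm for Mediation Analysis

Split the units into three sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m$ and a main set $\mathcal D_4$. A box $B$ is *active* if the number $\hat n_B$ of units of $\mathcal D_1$ with $(Z,A)\in B$ is at least $n^\eta$. The first algorithm estimates $c_\beta$ on an active box. It does so by finding polynomials of $Z$ that are nearly unbiased for the monomials of $T$.

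> **Algorithm 1 (Calibration of an active box $B$).**
>
> **Step 0.** Let $v_0,v_1,v_2$ be the values of $Z,S_1,S_2$ for one unit of $\mathcal D_1$ in $B$. The *window* consists of the units of $\mathcal D_2$ in the same arm with $|S_2-v_2|\le r$. For a response $R$ and $V\in\{Z,S_1\}$, let ${\rm IV}(R;V)$ be the polynomial $\psi$ of degree at most $K$ such that
> $$\sum_{i\in\text{window}}\pi(S_{2i})\{R_i-\psi(V_i)\}=0$$
> for every polynomial $\pi$ of degree at most $K$.
>
> **Step 1.** Set $\hat\varphi_k={\rm IV}(Z_k-v_{0k};S_1)$ for each coordinate $k\le d$.
>
> **Step 2.** Set $\hat\psi_0=1$ and recursively $\hat\psi_{\alpha+1_k}={\rm IV}(\hat\psi_\alpha(Z)\hat\varphi_k(S_1);Z)$, up to order $\ell$. Here $1_k$ is the $k$th unit multi-index, and one decomposition is fixed for each multi-index.
>
> **Step 3.** For $t\in B$, define $(\hat\mu_\nu(t))_{|\nu|\le\ell}$ by the linear system
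> $$\sum_{|\nu|\le\ell}\hat\mu_\nu(t)\,\partial^\nu\hat\psi_\alpha(t)/\nu!=(t-v_0)^\alpha,\qquad|\alpha|\le\ell .$$
>
> **Return** $\hat c_\beta$, computed from $\hat\mu$ by (2) and truncated at $\pm n^\eta\sigma^{2\vee|\beta|}$.

Next, cut each active box into congruent *cells* of side

$$H=r\Big/\Big\lfloor\min\big\{(\hat n_B/n^\eta)^{1/d},\ r/(n^{2\eta}\sigma)\big\}\Big\rfloor .$$

Let $I\ge0$ be the largest integer with

$$\sigma^2H^{-2}2^{I(d+2)}\le n^{-4\eta},\tag{4}$$

and put $h=H2^{-I}$. Then $\sigma\le h\le H$ and $I=O(\log n)$.

For $z$ in a cell $Q$, let $Q_i$ be the dyadic subcube of $Q$ of side $H2^{-i}$ containing $z$. Work in $L^2$ of the uniform probability on $Q$. Let $\Pi_i(t,x)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on $Q_i$ and vanish elsewhere. With $\Pi_{-1}=0$, put

$$\Delta_i^\beta(x)=\partial_t^\beta(\Pi_i-\Pi_{i-1})(t,x)\big|_{t=z},\qquad L_i(x)=1\{i=0\}-\Delta_i^0(x).$$

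Given points $Z_0',\ldots,Z_K'$ in $Q$, define

$$\hat w=\sum_{|\beta|\le\ell}\hat c_\beta(z)\sum_{k=0}^K\ \sum_{i_0+\cdots+i_k\le I}\Delta^\beta_{i_0}(Z_0')\,L_{i_1}(Z_1')\cdots L_{i_k}(Z_k').\tag{5}$$

The first factor estimates a derivative of $b$. The other factors estimate the terms of a geometric series for $1/b$.

> **Algorithm 2 (Thinning).**
>
> **Step 1.** Form the active boxes and cells from $\mathcal D_1$, and run Algorithm 1 on each active box.
>
> **Step 2.** Flag each unit of $\mathcal D_4$ independently with probability $\lambda$. Keep every unflagged unit.
>
> **Step 3.** For a flagged unit in a cell $Q$, take the next $K+1$ unused units of $\mathcal D_3$ in $Q$ and compute (5) at $z=Z$. For a flagged unit outside the active boxes, set $\hat w=0$. Keep the unit with probability $\tfrac12+(1-\lambda/2)\hat w/\lambda$.
>
> **Return** the records $(Z,A)$ of the first $k_n=n-4m$ kept units. If any step is undefined, return an arbitrary sample.

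## 5 Theoretical Analysis

**Theorem 5.1 (Conversion).** *Suppose Assumptions 2.1 and 2.2 hold with $s>2$, and $N\ge n^{\gamma+\epsilon}$. For every sufficiently small $\eta>0$, the output of Algorithm 2 satisfies*

$$\sup_{P\in\mathcal M_n}{\rm TV}\big(\text{law of the output},\ (P^{\rm or})^{\otimes k_n}\big)\longrightarrow0,\qquad k_n=n-4\lceil n^{1-\eta}\rceil .$$

**Theorem 5.2 (Lower bound).** *Suppose $s>2$, and $\Lambda_k\ge C_k\log n$ for sufficiently large constants $C_k$. If $N\le n^{\gamma-\epsilon}$, then $\delta_n(\lceil cn\rceil)\to1$ for every $c\in(0,1]$. This holds already on the submodel with linear measurement, known loadings and independent standard normal errors.*

The first term in $\gamma$ is the larger one exactly when $s\ge d/2$. With one covariate factor and one mediator factor, $d=3$, so $\gamma=1/s$ for every $s>2$.

Total variation cannot increase under a randomized map, and $k_n/n\to1$. Theorem 5.1 therefore has the following immediate consequence.

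**Corollary 5.3 (Oracle inference).** *Under the conditions of Theorem 5.1, every procedure has asymptotically the same law on the output as on $k_n$ oracle records, uniformly over procedures and over $\mathcal M_n$. In particular, suppose $\sqrt k(\hat\theta_k-\theta_0)\Rightarrow\mathcal N(0,V)$ on $k$ oracle records. Then the same estimator applied to the output satisfies $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,V)$.*

The procedure need not be smooth, orthogonal or regular. The corollary covers efficient nonparametric estimators, quantile effects, tests of the composite null of no mediation, and sensitivity analyses, jointly. Each must be valid for oracle data on the true-score scale. Under linear measurement, this scale is a linear change of coordinates, and the weights can be learned.

**Corollary 5.4 (Unknown linear loadings).** *Suppose Assumption 2.1 holds with $s>2$, and $N\ge n^{\gamma+\epsilon}$. Let $X=\Gamma_Xf_X+u_X$ and $M=\Gamma_Mf_M+u_M$. Suppose that:*

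1. *the error vectors are centered, uniformly sub-Gaussian, independent of $(U,A)$, and independent across the three groups;*
2. *within each group, $\Gamma_X^\top\Gamma_X/p$ and $\Gamma_M^\top\Gamma_M/q$ have eigenvalues in $[c,C]$;*
3. *$f_X$ and $f_M$ have bounded fourth moments, and second-moment matrices with eigenvalues at least $c$.*

*Compute the weights by principal components on $m$ units that are set aside. With probability tending to one, Theorem 5.1 applies to the remaining units conditionally on these weights.*

**Remark 5.5 (Independence is needed).** In the linear Gaussian model, let $\Gamma_1$ be the loading vector of one factor of the smaller panel, and let $\zeta\sim\mathcal N(0,1/N)$. We can regard $\Gamma_1\zeta$ as part of the error, or $\zeta$ as part of the factor. The observed law is the same, and the error covariance has bounded eigenvalues in both cases. The two oracle variances differ by $1/N$, which $n$ oracle records detect with nonvanishing advantage when $N=O(\sqrt n)$. Without Assumption 2.2(1), the exponent therefore cannot go below $1/2$.

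**Remark 5.6 (Scope of the lower bound).** Theorem 5.2 concerns reproducing the whole oracle sample. A single parameter may need fewer surrogates. In a linear model, for instance, instrumental variables can give root-$n$ rates with a fixed number of them.

## 6 Conclusion and Future Work

Under smooth measurement with three independent groups, $\gamma$ is the exact exponent at which surrogates can stand in for the factors in every analysis, at the cost of a vanishing fraction of the sample.

The results are asymptotic, and we make no claim about performance at practical sample sizes. The algorithm uses $s$ and the factor dimensions. It also needs known weights unless measurement is linear. Adapting to $s$, learning the weights in nonlinear models, and resolving the boundary $N=n^{\gamma+o(1)}$ remain open.

## A Proof of Theorem 5.1

We use $T$ as the argument of all functions, so $G_j$ now stands for $G_j\circ G_0^{-1}$. By the inverse function theorem, the derivative bounds of Section 2 persist locally, with new bounds $\lesssim1$.

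Since $N^{-1/2}\le n^{-\epsilon/4}\sigma$, Markov's inequality with high moments gives

$$\mathbb P\big(|e_j|\le\sigma\text{ for all units and all }j\big)=1-O(n^{-D})\quad\text{for every }D.\tag{6}$$

### A.1 Proof of Proposition 3.1

**Part (i).** The set $G_0(\mathcal K^+)$ has diameter $\lesssim1$. It contains the open $1/\Lambda_0$-neighborhood of $G_0(\mathcal K)$, because the image of the interior of $\mathcal K^+$ is open and the image of its boundary is at least that far from $G_0(\mathcal K)$. On this neighborhood, the derivatives and local Hölder constants of $\log g$ are $\lesssim1$. This gives the count of boxes and the local bounds on $g$. It also gives $g_B\lesssim1$, since $g$ integrates to at most one.

The probability that $T\notin G_0(\mathcal K)$ or $g(T)<n^{-2}$ is $\lesssim n^{-2}$. Otherwise $T$ lies in a regular box. On the event (6), so does $Z$, because $|Z-T|\le2\sigma\le r$.

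**Part (ii).** Let $\kappa_\sigma$ be the density of $\sigma\xi$, and let $\mu^0_\alpha(t)=\mathbb E[e_0^\alpha\mid T=t]$. Expanding $\kappa_\sigma(z-T-e_0)$ in $e_0$ to order $J\ge\ell$ gives

$$|b-\tilde b|\lesssim\sigma^{-d}n^{-\epsilon(J+1)/4},\qquad\tilde b=\sum_{|\alpha|\le J}\frac{(-1)^{|\alpha|}}{\alpha!}(\partial^\alpha\kappa_\sigma)*(\mu^0_\alpha g).$$

Choose $J$ so that the error is $\lesssim n^{-D}$. Near a regular box, $\|\mu_\alpha^0g\|_{C^s}\lesssim\sigma^{|\alpha|}g_B$. Also $\|\partial^\alpha\kappa_\sigma\|_1\le C\sigma^{-|\alpha|}$. Hence $\|\tilde b\|_{C^s}\lesssim g_B$.

For $|\beta|\le\ell$, place $\partial^\beta$ on $\mu^0_\alpha g$ and expand this function about $z$ to order $\ell-|\beta|$. Integration by parts gives

$$\int\partial^\alpha\kappa_\sigma(y)\frac{(-y)^\nu}{\nu!}\,dy=1\{\alpha\le\nu\}\frac{\mathbb E(-\sigma\xi)^{\nu-\alpha}}{(\nu-\alpha)!}.$$

The binomial formula for $(e_0+\sigma\xi)^\nu$ then yields

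$$\Big|\partial^\beta\tilde b-\sum_{|\nu|\le\ell-|\beta|}\frac{(-1)^{|\nu|}}{\nu!}\partial^{\beta+\nu}(\mu_\nu g)\Big|\lesssim\sigma^{s-|\beta|}g_B .$$

Here $\mu_0=1$, and $\mu_\nu=0$ for $|\nu|=1$. By Leibniz's rule, the sum equals $\sum_\alpha(I+\mathsf E)_{\beta\alpha}\partial^\alpha g$.

All derivatives of $\mu_\nu$ are $\lesssim\sigma^{|\nu|}$, so $|\mathsf E_{\beta\alpha}|\lesssim\sigma^{2\vee(|\alpha|-|\beta|)}$. The Neumann series gives the same entrywise bound for $(I+\mathsf E)^{-1}-I$. This proves the bound on $c_\beta$. Applying row $0$ of $(I+\mathsf E)^{-1}$ to the last display proves (3). ∎

### A.2 Calibration

Put $n_B=mr^dg_B$. By Proposition 3.1 and Chernoff's inequality, the following hold with probability tending to one:

- every active box is regular and has $n_B/2\le\hat n_B\le2n_B$;
- every inactive regular box has $n_B\le2n^\eta$;
- all errors in $\mathcal D_1$ satisfy $|e_j|\le\sigma$.

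We condition on such a realization of $\mathcal D_1$.

**Lemma A.1.** *With probability tending to one, on every active box and for all $|\beta|\le\ell$,*

$$\sup_B|\hat c_\beta-c_\beta|\le n^\eta\mathcal E_B,\qquad\mathcal E_B=r^{-2\ell}\sigma n_B^{-1/2}+\sigma^s .$$

*Proof.* Fix an active box and write $(V_0,V_1,V_2)=(Z,S_1,S_2)$. Then $\mathbb E[V_j\mid T]=G_j(T)$, with $G_0$ the identity, and $|v_j-G_j(v_0)|\lesssim\sigma$.

Put $x_j=(V_j-v_j)/r$ and $\mathbf v(x)=(x^\alpha)_{|\alpha|\le K}$. For a polynomial $\psi$ in $V_j$, let $\|\psi\|_r$ be the norm of its coefficients in the basis $\mathbf v(x_j)$. On the event (6), window units have $|T-v_0|\lesssim r$ and $|x_j|\lesssim1$.

**Step 1: The regressions are well conditioned.** On $\{|x|\le2\}$, the variable $(G_2(T)-v_2)/r$ has density within a factor $n^{o(1)}$ of $r^dg_B$. It differs from $x_2$ by at most $\sigma/r\le r$. Since $n_B\ge n^\eta/2$, Bernstein's inequality shows that the window contains $\lesssim n_B$ units. It also shows that

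$$n_B^{-1}\sum_{\rm window}\mathbf v(x_2)\mathbf v(x_2)^\top$$

has an inverse of norm $\lesssim1$.

Let $D_j$ be the Jacobian of $G_j\circ G_2^{-1}$ at $G_2(v_0)$. In the window, $|x_j-D_jx_2|\lesssim r+\sigma/r\lesssim r$. Hence $|\mathbf v(x_j)-\mathsf D_j\mathbf v(x_2)|\lesssim r$ for a matrix $\mathsf D_j$ with $\|\mathsf D_j^{\pm1}\|\lesssim1$. It follows that $n_B^{-1}\sum\mathbf v(x_2)\mathbf v(x_j)^\top$ also has an inverse of norm $\lesssim1$. For $j=0,1$ and any response $R$, therefore,

$$\|{\rm IV}(R;V_j)\|_r\lesssim\Big|n_B^{-1}\sum_{\rm window}\mathbf v(x_{2i})R_i\Big|\lesssim\max_{\rm window}|R_i| .\tag{7}$$

**Step 2: Population polynomials.** For a polynomial $\psi$ of degree at most $K$, put $\mathsf T_j\psi(t)=\mathbb E[\psi(V_j)\mid T=t]$. Let $\mathsf J$ take the Taylor polynomial of degree $K$ at $v_0$.

In unscaled monomials centered at $G_j(v_0)$ and $v_0$, the linear map $\mathsf J\mathsf T_j$ differs by $\lesssim\sigma^2$ from $\psi\mapsto\mathsf J(\psi\circ G_j)$. The latter map has an inverse of norm $\lesssim1$, obtained by composing with $G_j^{-1}$. So there are polynomials $\varphi_k$ and $\psi_\alpha$, with coefficients $\lesssim1$, such that

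$$\mathsf J\mathsf T_1\varphi_k=t_k-v_{0k},\qquad\mathsf J\mathsf T_0\psi_\alpha=(t-v_0)^\alpha .$$

Moreover, $\psi_0=1$, and the coefficients of $\psi_\alpha-(t-v_0)^\alpha$ are $\lesssim\sigma^2$.

**Step 3: Estimation error.** Consider the residuals

$$\varrho=Z_k-v_{0k}-\varphi_k(S_1)\qquad\text{and}\qquad\varrho=\psi_\alpha(Z)\varphi_k(S_1)-\psi_{\alpha+1_k}(Z).$$

Since $Z$ and $S_1$ are conditionally independent, $\mathbb E[\varrho\mid T=t]$ has zero Taylor polynomial at $v_0$ in both cases. Its derivatives of order $K+1$ are $\lesssim1$, so it is $\lesssim r^{K+1}$ in the window. Every conditional $L^k$ norm of $\varrho-\mathbb E[\varrho\mid T]$ is $\lesssim\sigma$ there.

The residual is conditionally independent of $S_2$. Apply Rosenthal's inequality conditionally on all $(T_i,A_i,S_{2i})$, followed by (7). This gives

$$\|{\rm IV}(\varrho;V_j)\|_r\lesssim\mathcal E:=\sigma n_B^{-1/2}+r^{K+1}.$$

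The map ${\rm IV}(\cdot\,;V_j)$ is linear and reproduces polynomials in $V_j$ of degree at most $K$. Thus $\|\hat\varphi_k-\varphi_k\|_r\lesssim\mathcal E$.

If $\|\hat\psi_\alpha-\psi_\alpha\|_r\lesssim\mathcal E$, then using the estimates in the next response changes it by $\lesssim\mathcal E$ in the window. By (7) and induction, $\|\hat\psi_\alpha-\psi_\alpha\|_r\lesssim\mathcal E$ for all $|\alpha|\le\ell$.

**Step 4: The moments.** We have exactly $\mathsf T_0\psi_\alpha=\sum_{|\nu|\le K}\mu_\nu\partial^\nu\psi_\alpha/\nu!$. Let $\Psi(t)=(\partial^\nu\psi_\alpha(t)/\nu!)_{|\alpha|,|\nu|\le\ell}$. Dropping the terms with $|\nu|>\ell$ gives

$$\big\|\Psi\mu-((t-v_0)^\alpha)_\alpha\big\|_{C^\ell(B)}\lesssim\sigma^{\ell+1}+r^{K+1-\ell}\lesssim\sigma^s .$$

On $B$ we have $\|\Psi-I\|\lesssim r$, and the derivatives of $\Psi$ are $\lesssim1$. By Step 3, the estimated matrix satisfies

$$\|\hat\Psi-\Psi\|_{C^\ell(B)}\lesssim r^{-2\ell}\mathcal E\lesssim\mathcal E_B\lesssim r .$$

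Hence $\hat\Psi$ is invertible, and $\hat\mu-\mu$ and its derivatives up to order $\ell$ are $\lesssim\mathcal E_B$.

Formula (2) is Lipschitz in these derivatives near $\mathsf E=0$. Truncation cannot increase the error, by Proposition 3.1(ii). A union bound over the boxes finishes the proof. ∎

### A.3 The acceptance weight

Condition also on a realization of $\mathcal D_2$ for which Lemma A.1 holds.

**Lemma A.2.** *For large $n$, $|\hat w|\le\lambda/2$ always. Let $\bar w(z)$ be the mean of (5) when $Z'_0,\ldots,Z'_K$ are independent draws from $b$ conditioned on $Q$. On an active box,*

$$|1+\bar w-g/b|\lesssim n^\eta\big(\sigma^2h^{s-2}+\mathcal E_B\big).$$

*Proof.* By scaling, $|\Delta_i^\beta|\le C2^{id}(H2^{-i})^{-|\beta|}$ and $|L_i|\le C2^{id}$. For $i\le I$ we have $\sigma\le H2^{-i}\le1$, so

$$|\hat c_\beta\Delta_i^\beta|\le Cn^\eta\sigma^2H^{-2}2^{i(d+2)} .$$

By (4), each term of (5) is at most $Cn^{-3\eta}$. There are $O(\log^{K+1}n)$ terms, which proves the first claim.

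Let $\bar b$ be the average of $b$ over $Q$, so that $\bar b=(1+o(1))g_B$. Each $Z_k'$ has density $b/\bar b$ with respect to the uniform probability on $Q$. We may replace $b$ by $\tilde b$ in this density, at a cost smaller than any prescribed power of $1/n$.

Fix $\beta$, and let $u_i$ and $l_i$ be the resulting integrals of $\Delta_i^\beta$ and $L_i$. The projection $\Pi_i$ reproduces the Taylor polynomial of $\tilde b$ at $z$. Therefore

$$|\partial^\beta(\Pi_i\tilde b)(z)-\partial^\beta\tilde b(z)|\lesssim g_B(H2^{-i})^{s-|\beta|},$$

uniformly in $i\ge0$. It follows that $|u_0|,|l_0|\lesssim1$, and that $|u_i|,|l_i|\lesssim(H2^{-i})^{s-|\beta|}$ for $i\ge1$. It also follows that

$$\sum_{i\ge0}u_i=\frac{\partial^\beta\tilde b(z)}{\bar b},\qquad x:=\sum_{i\ge0}l_i=1-\frac{\tilde b(z)}{\bar b},\qquad|x|\lesssim r .$$

By independence, the mean of a product in (5) is $u_{i_0}l_{i_1}\cdots l_{i_k}$. Without the constraint $i_0+\cdots+i_k\le I$, these products would sum to

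$$\frac{\partial^\beta\tilde b(z)}{\bar b}\sum_{k=0}^Kx^k=\frac{\partial^\beta\tilde b(z)}{\tilde b(z)}(1-x^{K+1}),\qquad|x|^{K+1}\lesssim\sigma^s .$$

Each omitted product has a positive index, so it is $\lesssim(H2^{-(i_0+\cdots+i_k)})^{s-|\beta|}$. The omitted products therefore sum to $\lesssim h^{s-|\beta|}$.

Since $\sigma\le h\le1$, we have $|\hat c_\beta|h^{s-|\beta|}\le n^\eta\sigma^2h^{s-2}$. Finally, replace $\hat c_\beta$ by $c_\beta$ using Lemma A.1, and apply (3). ∎

### A.4 Completion of the proof

**Step 1: The reserve does not run out.** Let $b(Q)$ be the probability of a cell. The choice of $H$ gives $m\,b(Q)\ge cn^\eta$. The supply from $\mathcal D_3$ in $Q$ is ${\rm Bin}(m,b(Q))$. The demand is $K+1$ times a binomial variable with mean at most $n\lambda b(Q)=o(m\,b(Q))$.

There are at most $n$ cells. By Chernoff's inequality, supply exceeds demand in all of them with probability tending to one. Also, at least $k_n$ main units are unflagged with probability tending to one.

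**Step 2: The kept records are independent.** Extend the reserve in each cell to an infinite sequence of independent draws from $b$ conditioned on that cell. Extend $\mathcal D_4$ to an infinite sequence too. By Step 1, the extended algorithm has the same output as the real one with probability tending to one.

In the extended algorithm, no reserve unit is used twice, so the records and their decisions are independent and identically distributed. Set $\bar w=0$ outside the active boxes. A record at $z$ is kept with probability

$$1-\lambda+\lambda/2+(1-\lambda/2)\bar w(z)=(1-\lambda/2)(1+\bar w(z)).$$

The first $k_n$ kept records are thus exactly independent, with common density $\tilde g\propto b(1+\bar w)$.

**Step 3: Their density is close to $g$.** Total variation is at most the $L^2$ distance between root densities, whose square is subadditive over products. Normalizing a root density at most doubles its distance from $\sqrt g$. By Proposition 3.1(i),

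$${\rm TV}^2(\tilde g^{\otimes k_n},g^{\otimes k_n})\lesssim n^{-1}+n\sum_{B\ {\rm regular}}r^dg_B\sup_B|1+\bar w-g/b|^2 .\tag{8}$$

An inactive box has $r^dg_B\le2n^\eta/m$ and $|1-g/b|\lesssim\sigma^2$. These boxes contribute $\lesssim n^{C\eta}\sigma^4$ in total. On active boxes, the terms $\mathcal E_B$ of Lemma A.2 contribute $\lesssim n^{C\eta}(\sigma^2+n\sigma^{2s})$.

It remains to bound the terms $\sigma^2h^{s-2}$. The definitions of $H$ and $I$ give

$$H^d\le Cn^{C\eta}\max\{\sigma^d,(ng_B)^{-1}\},\qquad h^{d+2}\le Cn^{4\eta}\sigma^2H^d .$$

Put $\vartheta=(2s-4)/(d+2)$. An active box has $1\le ng_B\lesssim n$, so

$$ng_B\,\sigma^4h^{2s-4}\lesssim n^{C\eta}\big\{n\sigma^{2s}+\sigma^{4+2\vartheta}n^{(1-\vartheta)_+}\big\}.$$

Recall that $\sigma^2=n^{-\gamma-\epsilon/2}$, and that

$$\gamma\ge\frac1s,\qquad\gamma\ge\frac{d+6-2s}{2(d+s)}=\frac{1-\vartheta}{2+\vartheta}.$$

Both terms in braces are therefore at most $n^{-\epsilon}$. The regular boxes have total volume $\lesssim1$, so (8) is $\lesssim n^{-1}+n^{C\eta-\epsilon/2}$. This tends to zero for small $\eta$. ∎

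### A.5 Proof of Corollary 5.4

Consider one group of one panel, say of $X$. Write its $m$ pilot rows as $\mathbf X=\mathbf F\Gamma^\top+\mathbf U$. Let $\hat V$ contain the leading $\bar p$ right singular vectors of $\mathbf X$, and set $W=\sqrt p\,\hat V$.

The usual net argument for sub-Gaussian rows gives $\|\mathbf U\|_{\rm op}=O_p(\sqrt m+\sqrt p)$. The smallest singular value of $\mathbf F$ is at least $c\sqrt m$ with probability tending to one. By optimality of the truncated singular value decomposition, $\|\mathbf X(I-\hat V\hat V^\top)\|_{\rm op}\le\|\mathbf U\|_{\rm op}$. Hence

$$\|(I-\hat V\hat V^\top)\Gamma\|_{\rm op}\le\frac{2\|\mathbf U\|_{\rm op}}{c\sqrt m}=o_p(\sqrt p).$$

The matrix $W^\top\Gamma/p$ therefore has singular values bounded away from zero and infinity, with probability tending to one. Given the pilot, each $G_j$ is linear and well conditioned. Each $e_j$ is independent of $(U,A)$, with sub-Gaussian norm $O(N^{-1/2})$. Assumption 2.2 follows. ∎

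## B Proof of Theorem 5.2

We may assume that $\epsilon$ is small. Take the loadings of each group equal to its weights, with independent standard normal errors. Then $G_j$ is the identity and $T=U$.

Let $T\sim\mathcal N(0,I_d)$, and order its coordinates so that $T_1$ is a factor of the smaller panel. Put $A'=2A-1$ and $k=\lceil cn\rceil$. Only $\mathbb E[A'\mid T]$ will vary. It will have bounded $C^s$ norm and tend uniformly to zero, so all laws below lie in $\mathcal M_n$.

The average of the three scores is sufficient for $T$, and its first coordinate has noise variance $1/(3N)$. In this appendix, set $\sigma^2=n^{-\gamma+\epsilon}/3\le1/(3N)$. Let $Z$ equal $T$ with independent $\mathcal N(0,\sigma^2)$ noise added to the first coordinate only. The observed data can be simulated from $(Z,A)$, so it suffices to treat conversions based on $(Z,A)$.

Given $Z$, the variable $T_1$ is normal with variance $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$.

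### B.1 The case $s\ge d/2$

Here $\gamma=1/s$. Put $\omega=n^{1/(2s)-\epsilon/4}$ and fix an integer $J$. For $\theta\in\{1/J,2/J,\ldots,1\}$, let

$$\mathbb E[A'\mid T]=\theta\,\omega^{-s}\cos(\omega T_1).$$

We have $|\mathbb E[\cos(\omega T_1)\mid Z]|\le e^{-\omega^2\sigma^2/4}=\exp(-n^{\epsilon/2}/12)$. The laws of the observed sample for different $\theta$ are therefore within $o(1)$ of each other in total variation.

On oracle data, $\hat\theta=2\omega^sk^{-1}\sum_iA_i'\cos(\omega T_{i1})$ is consistent, because $\omega^s/\sqrt n\to0$. The $J$ events $\{|\hat\theta-\theta|<1/(2J)\}$ are disjoint, and each has oracle probability tending to one under its own $\theta$. For any conversion, one of them has probability at most $1/J+o(1)$ under its own $\theta$. Thus $\liminf\delta_n(k)\ge1-1/J$ for every $J$.

### B.2 The case $s<d/2$

Put $h=1/\lceil n^{3/(2(d+s))}\rceil$, $\rho=h^s$ and $\tau=\sigma^2/h^2$. Direct calculation gives, for small $\epsilon$,

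$$\tau\asymp n^\epsilon\cdot nh^d\to0,\qquad\sqrt n\,\rho\tau\asymp n^\epsilon .\tag{9}$$

**Step 1: The prior.** Partition $[0,1)^d$ into cubes $Q_j$ of side $h$. Let $Q_j^\circ$ be the concentric cube of side $h/2$. Let $\chi_j$ be rescaled copies of a smooth cutoff with values in $[0,1]$. We take $\chi_j=1$ on $Q_j^\circ$, and $\chi_j=0$ outside $Q_j$ and within $h/8$ of its boundary. Draw independent uniform phases $\theta_j$, and set

$$\mathbb E[A'\mid T=t]=\rho\sum_j\chi_j(t)\cos(t_1/h+\theta_j).$$

We also reveal to the converter which cube, if any, contains each $T_i$. Let $N_j$ be the number of observed units in $Q_j$.

Given these data, the phases are independent. The posterior density of $\theta_j$ is proportional to

$$\prod_{i:\,T_i\in Q_j}\big\{1+A_i'\rho\,{\rm Re}(e^{\mathrm i\theta_j}\zeta_i)\big\},\qquad\zeta_i=\mathbb E\big[\chi_j(T)e^{\mathrm iT_1/h}\mid Z=Z_i,\ T\in Q_j\big].$$

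**Step 2: An isolated unit is attenuated.** We claim that $|\zeta_i|\le1-c\tau$. The conditional law of $T_1$ is a normal law with variance of order $\sigma^2$, truncated to an interval of length $h\gg\sigma$.

Suppose the normal mean lies outside the interval. Then the distance from $T_1$ to the endpoint nearest that mean is stochastically smaller than $|\mathcal N(0,\sigma^2)|$. So $\chi_j(T)=0$ with probability tending to one, and the claim holds.

Suppose instead that the mean lies inside. Then there are two subintervals of length $\sigma$, at distance $\sigma$ from each other, that each have probability at least $c$. For any phase $\phi$, the quantity $T_1/h-\phi$ stays at least $\sigma/(2h)$ away from $2\pi\mathbb Z$ on one of them. Hence $\mathbb E[\chi_j(T)\cos(T_1/h-\phi)]\le1-c\tau$ for every $\phi$, which proves the claim.

Let $a_j=|\mathbb E[e^{\mathrm i\theta_j}\mid\text{data}]|$. If $N_j=0$, then $a_j=0$. If $N_j=1$, then $a_j=\rho|\zeta_i|/2$.

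In general, $a_j\le C\rho N_j$. This is trivial when $\rho N_j>1$. Otherwise the posterior density is within $C\rho N_j$ of the uniform one. Thus

$$a_j-\rho/2\le-c\rho\tau+C\rho N_j1\{N_j\ge2\}.\tag{10}$$

**Step 3: A test.** For any $k$ records $(t_i,a_i')$, let $\tilde N_j$ and $\tilde N_j^\circ$ count those in $Q_j$ and $Q_j^\circ$. Define

$$W_\theta=\sum_j\ \sum_{i:\,t_i\in Q_j^\circ}\big\{a_i'\cos(t_{i1}/h+\theta_j)-\rho/2\big\}.$$

For a small constant $c_0$, let $\mathcal A$ be the event

$$\sum_j\tilde N_j^\circ\ge c_0n,\qquad\sum_j\tilde N_j^2\,1\{\tilde N_j\ge2\}\le n^{\epsilon/2}\,n^2h^d .$$

For oracle records, the last sum has mean $O(n^2h^d)$, so $\mathbb P(\mathcal A)\to1$. The same bound holds for the observed counts $N_j$ with probability tending to one. By (9), this bound is $o(n\tau)$.

For oracle records, averaged over the prior, $W_\theta$ has mean zero. Its variance given $\theta$ is $O(n)$. Its mean given $\theta$ has variance $O(n^2\rho^2h^d)=O(n)$. Hence $W_\theta=O_p(\sqrt n)$.

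Now let the records be the output of any conversion. Condition on the data and the output, which leaves the posterior unchanged. Suppose that $\mathcal A$ and the bound on the $N_j$ hold. For each $j$,

$$\tilde N_jN_j1\{N_j\ge2\}\le N_j^21\{N_j\ge2\}+\tilde N_j^21\{\tilde N_j\ge2\}.$$

Together with (10), this gives

$$\mathbb E[W_\theta\mid\text{data, output}]\le\sum_j\tilde N_j^\circ(a_j-\rho/2)\le-c_1n\rho\tau$$

for a constant $c_1>0$. The phases are conditionally independent, so the conditional variance is at most $\sum_j\tilde N_j^2=O(n)$.

By (9), $n\rho\tau/\sqrt n\to\infty$. Chebyshev's inequality now shows that the event

$$\mathcal A\cap\{W_\theta>-c_1n\rho\tau/2\}$$

has prior-averaged probability tending to one for oracle records. The same probability tends to zero for converted records, uniformly over conversions. The difference is at most the largest total variation distance over $\theta$. Therefore $\delta_n(k)\to1$. ∎
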